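# A Graphon-Signal Analysis of Graph Neural Networks of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper "A Note on Graphon-Signal Analysis of Graph Neural Networks", by Rauchwerger and Levie, showed that message passing neural networks (MPNNs) on directed and signed graphs are Lipschitz in the cut distance, and deduced generalization and sub-sampling bounds. These bounds hold for graphs of all sizes, but they diverge with the number of layers. We determine when such bounds hold for all sizes, widths, and depths at once. Specifically, 1) we find, for every kernel, the exact threshold on the gains of the layers below which MPNNs of unbounded depth are stable and generalize, 2) we find the optimal Lipschitz constant on directed graphons of a given spectral radius, at every depth, and show that edge directions make it exponentially larger, 3) we prove a Gronwall inequality for arbitrary bounded kernels and a sharp bound on the number of walks in a directed graph, on which these results rest, and 4) we show that the spectral radius of a directed graphon, which sets the threshold, is estimated from $k$ sampled nodes with minimax error $(1+o(1))/(2\ln k)$.

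## 1 Introduction

Message passing neural networks (MPNNs) are often trained on graphs of one size and used on graphs of another, so their theory calls for estimates that do not depend on the number of nodes. Some MPNNs are also arbitrarily deep. Recurrent and implicit graph networks [17, 9] iterate a layer until it converges, and for them an estimate must not depend on the number of layers either.

Graphon-signal analysis [10] supplies estimates of the first kind. It places all attributed graphs in one compact metric space, on which MPNNs are Lipschitz. Rauchwerger and Levie [14] carried this theory over to directed graphs, signed weights, and vector-valued signals. Their Lipschitz constant grows doubly exponentially with the depth in general, and linearly for scalar nonexpansive layers. Other size-independent analyses [2, 11, 12, 13] likewise take the depth as given.

One can remove the depth by making each layer a contraction in the operator norm. On undirected graphs this condition is the right one. On directed graphs it is far too restrictive: the limit of transitive tournaments has norm $2/\pi$ and spectral radius $0$.

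In this paper, we find the right condition and the size of the resulting constants. Let $a$ and $L$ bound the Lipschitz constants of a layer in the node's own state and in its aggregated message. We attach to every kernel $W$ a number $\varrho(W)\in[0,1]$, which for directed graphons is the spectral radius.

- If $a+L\varrho(W)<1$, we prove Lipschitz, generalization, and sub-sampling bounds that are independent of size, width, and depth. If $a+L\varrho(W)>1$, all three properties fail.
- We find the optimal Lipschitz constant over directed graphons of spectral radius at most $\rho$, for all $a$, $L$, and every depth. For $a=0$ and integer $1/\rho$, its supremum over the depth is
$$(1-L\rho)^{-1/\rho}.$$
At $L\rho=1/2$ this equals $4^L$, while on undirected graphs the constant is at most $1+2L$.
- We prove a Gronwall inequality that requires no ordering of the nodes and allows signed kernels. We also prove that a directed graph with $N$ nodes and spectral radius $\lambda$ has at most
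$$\frac{N(N+\lambda)\cdots(N+(n-1)\lambda)}{n!}$$
walks with $n$ nodes.
- We determine the modulus of continuity of $\varrho$ in the cut distance, and the minimax error of estimating it from a sub-sample of a directed graphon. Both are logarithmic, and we obtain their leading constants.

Two gaps remain for signed non-symmetric kernels. There, our finite-depth constants are optimal only up to a factor polynomial in the depth, and we do not settle the boundary case $a+L\varrho(W)=1$ in general.

## 2 Graphon-Signals and Kernel-Signals

This section recalls the setting of [14]. We write $|\cdot|$ for the Euclidean norm, which is the Frobenius norm for matrices. For a vector-valued function $h$ on $[0,1]$, we put $\|h\|_1=\int|h|$ and $\|h\|_\infty=\operatorname{ess\,sup}|h|$. All functions are measurable, and pointwise statements hold almost everywhere.

A *kernel* is a function $W:[0,1]^2\to[-1,1]$, not necessarily symmetric. A *directed graphon* is a nonnegative kernel, and $\mathcal D_0$ is the set of directed graphons. A kernel acts on vector-valued functions by
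$$(Wh)(x)=\int_0^1W(x,y)h(y)\,dy,\qquad\text{so that}\qquad |Wh|\le\|h\|_1 .$$
Its *spectral radius* is that of this operator on complex $L^2[0,1]$.

A *signal* is a bounded function $f:[0,1]\to\mathbb R^d$. The space of *kernel-signals* $(W,f)$ with $f$ valued in $[-r,r]^d$ is denoted by $\mathcal{KL}^d_r$. An attributed graph with $N$ nodes and adjacency matrix $A$ is identified with the corresponding step kernel-signal on $N$ equal intervals. Its kernel acts on step functions as $A/N$.

The *cut norms* are
$$\|U\|_\square=\sup_{E,F\subseteq[0,1]}\Big|\int_{E\times F}U\Big|,\qquad \|f\|_\square=\frac1d\sup_{E\subseteq[0,1]}\Big\|\int_Ef\Big\|_{\ell^1}.$$
The *cut distance* $\delta_\square((W,f),(V,g))$ is the infimum of $\|W-V\|_\square+\|f-g\|_\square$ over measure preserving relabelings of $(V,g)$. Omitting the signals defines $\delta_\square(W,V)$. We use two known estimates:
$$\|f\|_1\le 2d^2\|f\|_\square,\qquad \|Uh\|_1\le 8\|U\|_\square\|h\|_\infty. \tag{1}$$
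The first follows from [14, Section 4.1]. The second holds for bounded $U$ and for $h$ of any dimension. It combines $\|U\|_{\infty\to1}\le4\|U\|_\square$ with Grothendieck's inequality, whose constant is less than $2$; see [1].

A *$k$-node sample* of $(W,f)$ has independent uniform positions $x_1,\dots,x_k$, node features $f(x_i)$, and edge weights $W(x_i,x_j)$. For $W\in\mathcal D_0$, the *sampled simple graph* $\mathbb G_k(W)$ has instead conditionally independent edges $e_{ij}\sim\mathrm{Bernoulli}(W(x_i,x_j))$ for $i\ne j$, and $e_{ii}=0$.

## 3 Message Passing Neural Networks

We describe a layer by two Lipschitz constants. As in recurrent and implicit networks, every layer may read the input signal.

**Definition 3.1 (MPNN with gains $a,L$).** Let $a\ge0$ and $L>0$. A $T$-layer MPNN with gains $(a,L)$ consists of the following maps between Euclidean spaces of arbitrary compatible finite dimensions.

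- *Message functions* $\xi_1,\dots,\xi_T$, which are $1$-Lipschitz and satisfy $|\xi_t|\le1$.
- *Update functions* $\mu_1,\dots,\mu_T$, which satisfy
$$|\mu_t(u,v,m)-\mu_t(u',v',m')|\le|u-u'|+a|v-v'|+L|m-m'|.$$
- A $1$-Lipschitz *readout function* $\psi$ with values in $[-1,1]$.

We denote by $\mathcal H(a,L)$ the class of all such MPNNs, of all depths and widths. When $a<1$, we put $\ell:=L/(1-a)$.

**Definition 3.2 (MPNNs on kernel-signals).** Given $(W,f)$, let $h_0=0$ and
$$h_t=\mu_t\big(f,\ h_{t-1},\ W\xi_t(h_{t-1})\big),\qquad 1\le t\le T,$$
where $\mu_t$ and $\xi_t$ act node by node. The node-level output is $\Theta_T(W,f)=h_T$, and the graph-level output is $\Theta(W,f)=\psi(\int h_T)$.

Every Lipschitz MPNN of [14] has this form for some $a,L$, after rescaling and adding a first layer that copies $f$. Indeed, its aggregated message is $\sum_j\xi_{j,\rm rec}(h)\odot W\xi_{j,\rm trans}(h)$. Its features are bounded, so the receiver factors can be absorbed into the update.

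## 4 Graphon-Signal Analysis at Unbounded Depth

This section studies how a kernel amplifies a signal over many steps. The proofs are in the appendix.

### 4.1 The Propagation Radius

A nonlinear layer can rotate a perturbation differently at each node. We therefore consider functions whose length is amplified at every node, regardless of direction.

**Definition 4.1.** A number $\lambda\ge0$ is *admissible* for a kernel $W$ if, for some $n$, there is a nonzero bounded $h:[0,1]\to\mathbb R^n$ with $|Wh|\ge\lambda|h|$. The *propagation radius* $\varrho(W)$ is the supremum of the admissible numbers.

**Proposition 4.2.** *Let $W$ be a kernel.*

1. *The number $\varrho(W)$ lies between the spectral radius of $W$ and $1$.*
2. *If $W$ is symmetric or is a directed graphon, then $\varrho(W)$ equals the spectral radius and is admissible with $n=1$.*
3. *If $W$ is induced by an $N\times N$ matrix $A$, then $\varrho(W)=\frac1N\inf_D\|DAD^{-1}\|_{\rm op}$, where $D$ ranges over positive diagonal matrices.*

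For matrices this quantity is classical. With $n=1$, Definition 4.1 gives Rump's sign-real spectral radius [16]. The infimum in part 3 is the diagonal scaling bound of robust control [7], which is known to be exact for time-varying uncertainty [19].

Related sufficient conditions for the stability of a network on one fixed graph appear in [6, 9]. Such conditions give a contraction in a weighted norm. Converting it into a Lipschitz bound costs the ratio of the largest weight to the smallest, which depends on the graph. Our task is to obtain bounds in terms of $\varrho(W)$ alone.

### 4.2 A Gronwall Inequality for Kernels

For $\rho,z\ge0$ with $\rho z<1$, define
$$R_\rho(z)=(1-\rho z)^{-1/\rho}=\sum_{n\ge0}c_n(\rho)z^n,\qquad c_n(\rho)=\prod_{j=0}^{n-1}\frac{1+j\rho}{1+j},$$
with $R_0(z)=e^z$. Note that
$$\ln R_\rho(z)=\sum_{j\ge1}\frac{\rho^{j-1}z^j}{j}\le\frac{z}{1-\rho z}. \tag{2}$$

**Theorem 4.3 (Gronwall inequality).** *Let $W$ be a kernel with $\varrho(W)\le\rho$, let $z>0$ satisfy $\rho z<1$, and let $h$ be a bounded vector-valued function.*

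1. *If $|h|\le z(1+|Wh|)$, then $1+\|h\|_1\le R_\rho(z)$.*
2. *If $|h|\le b+z|Wh|$ for a bounded $b\ge0$, then $\|h\|_p\le R_\rho(z)\|b\|_p$ for $p\in\{1,\infty\}$.*

For $W(x,y)=\mathbf 1_{y\le x}$ we have $\varrho(W)=0$, and we recover the classical factor $e^z$.

Dimension-free bounds for linear equations were known through resolvent inequalities of Carleman type [4]. At the point $1/z$, these have an exponent of order $(1/z-\rho)^{-2}$. By (2), our exponent is at most $(1/z-\rho)^{-1}$, and our bound blows up only polynomially as $z\uparrow1/\rho$. Theorem 4.3 is proved in Appendix B.

### 4.3 Walk Densities

**Definition 4.4.** Put $w_0(W)=1$. For $n\ge1$, the *walk density* $w_n(W)$ is the supremum of $\|u_n\|_1$ over vector-valued functions $u_1,\dots,u_n$ with $|u_1|\le1$ and $|u_{j+1}|\le|Wu_j|$.

For a directed graphon, $w_n(W)=\int W^{n-1}1$ is the usual density of walks with $n$ nodes. For a symmetric kernel, $w_n(W)\le\varrho(W)^{n-1}$.

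The extremal objects are the *staircase graphons*
$$S_\rho(x,y)=\mathbf 1_{\lceil y/\rho\rceil\le\lceil x/\rho\rceil}\quad(0<\rho\le1),\qquad S_0(x,y)=\mathbf 1_{y\le x}.$$
For $\rho>0$, the graphon $S_\rho$ is block triangular, with $q=\lfloor1/\rho\rfloor$ blocks of measure $\rho$ and one of measure $\sigma=1-q\rho$. Hence $\varrho(S_\rho)=\rho$. A walk is a monotone sequence of blocks, so
$$Q_\rho(z):=\sum_{n\ge0}w_n(S_\rho)z^n=(1-\rho z)^{-q}(1-\sigma z)^{-1},\qquad Q_0(z)=e^z .$$
In particular, $Q_\rho=R_\rho$ when $1/\rho$ is an integer.

**Theorem 4.5 (Walk inequality).** *Let $W$ be a kernel with $\varrho(W)\le\rho\le1$, and let $n\ge0$.*

1. *If $W$ is a directed graphon, then $w_n(W)\le w_n(S_\rho)\le c_n(\rho)$.*
2. *In general, $w_n(W)\le e(n+1)c_n(\rho)\le e(n+1)^2w_n(S_\rho)$.*

Thus one graphon maximizes the density of walks of every length simultaneously. The case $n=2$ of part 1 amounts to minimizing the spectral radius for a given number of edges, which was studied in [5]. Monotone rearrangements were applied to the spectral radius in [18]. We know of no earlier sharp bound for longer walks. Theorem 4.5 is proved in Appendix C.

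### 4.4 Continuity and a Sampling Lemma

Spectra of convergent sequences of directed graphs are known to converge [8], and the resolvent bounds of [4] give a modulus of order $1/\sqrt{\ln(1/\delta)}$ for perturbations of size $\delta$. For $\varrho$, we find the exact modulus.

**Theorem 4.6 (Continuity).** *If $W,V$ are kernels with $\rho=\varrho(W)<\lambda=\varrho(V)$, then*
$$\delta_\square(W,V)\ge\frac{\lambda^2}{8R_\rho(1/\lambda)}\ge\frac{\lambda^2}{8}e^{-1/(\lambda-\rho)}.$$
*As $\delta\to0$, both over kernels and over directed graphons,*
$$\sup_{\delta_\square(W,V)\le\delta}|\varrho(W)-\varrho(V)|=\frac{1+o(1)}{\ln(1/\delta)}.$$

**Theorem 4.7 (Sampling lemma).** *As $k\to\infty$,*
$$\sup_{W\in\mathcal D_0}\mathbb E\big|\varrho(\mathbb G_k(W))-\varrho(W)\big|=\frac{1+o(1)}{\ln k},$$
$$\inf_{\hat\varrho}\ \sup_{W\in\mathcal D_0}\mathbb E\big|\hat\varrho(\mathbb G_k(W))-\varrho(W)\big|=\frac{1+o(1)}{2\ln k},$$
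*where $\hat\varrho$ ranges over all functions of the sampled graph.*

Estimating the spectral radius of a directed graphon to within $\epsilon$ therefore takes $e^{(1+o(1))/(2\epsilon)}$ sampled nodes. For symmetric graphons, polynomially many suffice (Remark D.3). Both theorems are proved in Appendix D.

## 5 Graphon-Signal Analysis of Deep MPNNs

Section 5 of [14] contains a Lipschitz bound, a generalization bound, and a sub-sampling bound. We give a depth-independent counterpart of each, and then show that the condition we impose cannot be relaxed.

### 5.1 Lipschitz Continuity of Deep MPNNs

Define
$$\Gamma_T(W)=\sum_{t=0}^{T-1}\sum_{n=0}^{t}\binom tn a^{t-n}L^nw_n(W).$$

**Theorem 5.1.** *Let $a\ge0$, $L>0$, and let $W$ be a kernel with $\varrho(W)\le\rho\le1$.*

1. *For every $T$-layer $\Theta\in\mathcal H(a,L)$, every kernel $V$, and all signals $f,g$,*
$$\|\Theta_T(W,f)-\Theta_T(V,g)\|_1\le\Gamma_T(W)\big(\|f-g\|_1+8L\|W-V\|_\square\big), \tag{3}$$
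$$|\Theta(W,f)-\Theta(V,g)|\le\max\{2d^2,8L\}\,\Gamma_T(W)\,\delta_\square\big((W,f),(V,g)\big). \tag{4}$$

2. *If $W$ is a directed graphon, then $\Gamma_T(W)\le\Gamma_T(S_\rho)$. In general, $\Gamma_T(W)\le eT^2\,\Gamma_T(S_\rho)$.*

3. *If $a+L\rho<1$, then*
$$\sup_T\Gamma_T(S_\rho)=\frac{Q_\rho(\ell)}{1-a},\qquad \sup_T\Gamma_T(W)\le\Gamma^*:=e\Big(1+\frac{\ell}{1-\ell\rho}\Big)\frac{R_\rho(\ell)}{1-a}.$$

4. *Let $W=S_\rho$ with $\rho>0$. For every $T$, an MPNN of width one attains equality in (3) with $V=W$ and $f\ne g$. Moreover, $8L$ cannot be replaced in (3) by any number less than $L/2$.*

No assumption is made on $V$. The choice $a=0$ and $L=\rho=1$ gives $\Gamma_T(S_1)=T$, the linear growth found in [14, Appendix F.3]. At the other extreme, on an acyclic directed graph with $a=0$, the constant is at most $e^L$, for every gain and every depth. Theorem 5.1 is proved in Appendix E.

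**Remark 5.2.** The proof covers two further architectures.

- If all layers are equal and $a+L\varrho(W)<1$, then $h_t$ converges in $L^1$ to a fixed point. The bounds at $W$ pass to the limit, so they apply to implicit networks.
- Suppose that a layer aggregates separately over out- and in-neighbors [15], with gains $L_1,L_2$, and that $W\in\mathcal D_0$. Then (3) holds with $L=L_1+L_2$ and with $\Gamma_T$ evaluated at $(L_1W+L_2W^\top)/L$.

### 5.2 A Generalization Theorem for Deep MPNNs

Let $\nu$ be a Borel distribution of labeled kernel-signals in $\mathcal{KL}^d_r\times\{0,1\}$. Let $\mathcal E$ be a loss with $\mathcal E(0,0)=0$ and $|\mathcal E(u,c)-\mathcal E(v,c')|\le|u-v|+|c-c'|$. Write $\mathcal R$ for the statistical risk and $\hat{\mathcal R}$ for the empirical risk on $N$ independent samples. Let $\kappa(\epsilon)$ be the covering number of $\mathcal{KL}^d_r$ in the cut distance, which is finite by [14, Section 4.3].

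**Theorem 5.3.** *Suppose that $\varrho(W)\le\rho\le1$ holds $\nu$-almost surely and that $a+L\rho<1$. Put $M=\max\{2d^2,8L\}\Gamma^*$. For all $\epsilon>0$ and $0<p\le1$, with probability at least $1-p$, every $\Theta\in\mathcal H(a,L)$ satisfies*
$$|\mathcal R(\Theta)-\hat{\mathcal R}(\Theta)|\le2\epsilon M+2\sqrt{\frac{2\big(2\kappa(\epsilon)\ln2+\ln(1/p)\big)}{N}}.$$

The depth and the widths may thus be chosen after seeing the data. The proof is in Appendix E.

### 5.3 Stability of Deep MPNNs to Sub-Sampling

By [14, Section 4.4], a $k$-node sample is within expected cut distance $15/\sqrt{\log k}$ of its kernel-signal, for large $k$. With (4), this gives a depth-independent sub-sampling bound for every kernel below the threshold. For directed graphons we obtain a polynomial rate, at all sampled nodes simultaneously.

**Theorem 5.4.** *Let $W\in\mathcal D_0$ satisfy $\varrho(W)\le\rho\le1$ and $a+L\rho<1$. Let $k\ge3$, put $\tau=\sqrt{k^{-1}\ln(k/(1-a))}$, and suppose that $(1+\ell)R_\rho(\ell)\tau\le1/2$. Fix a signal $f$ and a network $\Theta\in\mathcal H(a,L)$ of any depth $T$. Let $\hat h_T(i)$ be its output at node $i$ of $\mathbb G_k(W)$ with features $f(x_i)$. With probability at least $1-3/k$,*
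$$\max_{1\le i\le k}\big|\hat h_T(i)-\Theta_T(W,f)(x_i)\big|\le8\ell\,R_\rho(\ell)\,\tau .$$

The proof is in Appendix F.

### 5.4 Necessity of the Threshold

Beyond the threshold, the three properties fail at every kernel.

**Theorem 5.5.** *Let $a<1$. Suppose that $a+L\varrho(W)>1$, or that $a+L\varrho(W)=1$ and $W$ is symmetric or a directed graphon. Put $\gamma=1/(2\ell)$. There are a dimension $d$ and a signal $f_0$ such that the following hold, with all signals valued in $[-1,1]^d$.*

1. *For every $\epsilon>0$, there are $\Theta\in\mathcal H(a,L)$ and a signal $f$, equal to $f_0$ outside a set of measure at most $\epsilon$, with $|\Theta(W,f)-\Theta(W,f_0)|=\gamma$.*
2. *For every $k$, there are $\Theta\in\mathcal H(a,L)$ and $f$ such that, with probability at least $1/2$, the output on a $k$-node sample differs from $\Theta(W,f)$ by $\gamma$.*
3. *There is a data distribution whose kernel is always $W$ such that, for every finite training set drawn from it, some $\Theta\in\mathcal H(a,L)$ has $\hat{\mathcal R}(\Theta)=0$ and $\mathcal R(\Theta)\ge\gamma/2$ under the absolute loss.*

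*If $W$ is symmetric or a directed graphon, one can take $d=3$.*

The proof is in Appendix G.

## 6 Conclusion

We extended graphon-signal analysis to MPNNs of unbounded depth and width, and identified $a+L\varrho(W)=1$ as the boundary of its validity. At a fixed depth, the results of [14] take the same form for directed and undirected graphs. At unbounded depth the two cases separate: directions make both the optimal Lipschitz constant and the cost of locating the threshold exponentially larger. It remains open whether the factor $e(n+1)$ in Theorem 4.5 is needed for signed kernels.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

[2] O. Amran, T. Gilat, and R. Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.

[3] T. Ando. Totally positive matrices. *Linear Algebra Appl.*, 90, 1987.

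[4] O. F. Bandtlow. Estimates for norms of resolvents and an application to the perturbation of spectra. *Math. Nachr.*, 267, 2004.

[5] R. A. Brualdi and E. S. Solheid. On the minimum spectral radius of matrices of zeros and ones. *Linear Algebra Appl.*, 85, 1987.

[6] M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Trans. Neural Netw.*, 17, 2006.

[7] J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proc. D*, 129, 1982.

[8] J. Grebík, D. Král', X. Liu, O. Pikhurko, and J. Slipantschuk. Convergence of spectra of digraph limits. Preprint, 2025.

[9] F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

[10] R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

[11] E. Levin, Y. Ma, M. Díaz, and S. Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.

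[12] S. Maskey, R. Levie, and G. Kutyniok. Transferability of graph neural networks: An extended graphon approach. arXiv:2109.10096, 2021.

[13] L. Rauchwerger, S. Jegelka, and R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. *ICLR*, 2025.

[14] L. Rauchwerger and R. Levie. A note on graphon-signal analysis of graph neural networks. arXiv:2508.18564, 2025.

[15] E. Rossi, B. Charpentier, F. Di Giovanni, F. Frasca, S. Günnemann, and M. Bronstein. Edge directionality improves learning on heterophilic graphs. arXiv:2305.10498, 2023.

[16] S. M. Rump. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.*, 266, 1997.

[17] F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, and G. Monfardini. The graph neural network model. *IEEE Trans. Neural Netw.*, 20, 2009.

[18] B. Schwarz. Rearrangements of square matrices with non-negative elements. *Duke Math. J.*, 31, 1964.

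[19] J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control*, 39, 1994.

## Appendix A. Properties of the Propagation Radius

*Proof of Proposition 4.2.* **Part 1.** If $|Wh|\ge\lambda|h|$, then
$$\lambda\|h\|_\infty\le\|h\|_1\le\|h\|_\infty, \tag{5}$$
so $\varrho(W)\le1$. The operator $W$ is compact. If its spectral radius is positive, it is therefore the modulus of an eigenvalue. The eigenfunction is bounded, since $W$ maps $L^1$ to $L^\infty$. Identifying $\mathbb C$ with $\mathbb R^2$ shows that the spectral radius is admissible.

**Part 2.** Let $|Wh|\ge\lambda|h|$ with $h\ne0$. If $W$ is symmetric, then $\lambda\le\|W\|_{\rm op}$, which is the spectral radius, and the eigenfunction above can be taken real. If $W\ge0$, then $W|h|\ge\lambda|h|$. Thus $|h|$ is a scalar witness, and $W^j|h|\ge\lambda^j|h|$ for all $j$. By Gelfand's formula, $\lambda$ is at most the spectral radius.

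**Part 3.** Let $\lambda>0$ and $Z=A/N$. Averaging a witness $h$ over the $N$ intervals leaves $Wh$ unchanged and gives a step witness. Passing to its Gram matrix, we see that $\lambda$ is admissible exactly when
$$\max_X\min_P\ \operatorname{tr}\big(X(Z^\top PZ-\lambda^2P)\big)\ge0 .$$
Here $X$ ranges over positive semidefinite matrices of trace one, and $P$ over the diagonal ones. By the minimax theorem, this fails exactly when $Z^\top PZ\prec\lambda^2P$ for some $P$. Such a $P$ is positive definite, and the inequality says that $\|P^{1/2}ZP^{-1/2}\|_{\rm op}<\lambda$. ∎

## Appendix B. The Gronwall Inequality

The classical proof moves forward in time. We construct a substitute for time by gradually removing $h$ from the nodes at which the remaining part of $h$ is not amplified.

*Proof of Theorem 4.3.* **Part 1.** Fix $\rho<\rho_1<\rho_2$ with $z\rho_2<1$. On $[0,1]$, define the nonnegative convex function
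$$\phi(t)=-\frac1{\rho_2}\ln(1-z\rho_2t),\qquad \phi'(t)=\frac z{1-z\rho_2t}.$$
Let $g_0=1$, and define recursively
$$E_j=\big\{x:\ |W(g_jh)(x)|\le\rho_1g_j(x)|h(x)|\big\},\qquad g_{j+1}=\begin{cases}(\rho_1/\rho_2)\,g_j&\text{on }E_j,\\ g_j&\text{elsewhere.}\end{cases}$$
Put $U_j=1+\int(1-g_j)|h|$.

On $E_j$, the hypothesis gives
$$|h|\le z\big(1+|W((1-g_j)h)|+|W(g_jh)|\big)\le zU_j+z\rho_1g_j|h|.$$
Since $\rho_1g_j=\rho_2g_{j+1}$ on $E_j$, this says that $|h|/U_j\le\phi'(g_{j+1})$ there. The difference $g_j-g_{j+1}$ vanishes outside $E_j$. By the convexity of $\phi$,
$$\ln\frac{U_{j+1}}{U_j}\le\int(g_j-g_{j+1})\frac{|h|}{U_j}\le\int\big(\phi(g_j)-\phi(g_{j+1})\big).$$
Summing over $j$ and using $U_0=1$, we obtain $U_j\le e^{\phi(1)}=R_{\rho_2}(z)$ for all $j$.

The functions $g_j$ decrease to a limit $g$, and $W(g_jh)\to W(gh)$ uniformly. A point with $g(x)>0$ belongs to only finitely many $E_j$, so at such a point
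$$|W(gh)(x)|\ge\rho_1g(x)|h(x)|.$$
The same inequality is trivial where $g(x)=0$. Since $\rho_1$ is not admissible, $gh=0$. Hence $U_j\to1+\|h\|_1$. Letting $\rho_2\downarrow\rho$ proves part 1.

**Part 2.** For $p=\infty$, take $\beta>\|b\|_\infty$. Part 1 applies to $zh/\beta$, and gives
$$|h|\le\beta+z\|h\|_1\le\beta R_\rho(z).$$
For $p=1$, take $\beta>\|b\|_1$. Split $h$ pointwise into two multiples of itself, $h=h'+h''$, with $|h'|\le b$ and $|h''|\le z|Wh|$. Then $|h''|\le z(\beta+|Wh''|)$. Part 1 applies to $h''/\beta$, and gives
$$\|h\|_1\le\beta+\|h''\|_1\le\beta R_\rho(z).$$
In both cases, let $\beta\downarrow\|b\|_p$. ∎

## Appendix C. The Walk Inequality

We use the following consequence of the Gantmacher–Krein theorem [3, Section 6]: *a real square matrix all of whose minors are nonnegative has only real nonnegative eigenvalues.* For power series, $F\ll G$ means that every coefficient of $F$ is at most the corresponding coefficient of $G$. Among series with nonnegative coefficients, this relation is preserved by products and exponentials.

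**Lemma C.1.** *Let $A\in[0,1]^{N\times N}$, and suppose that the spectral radius of $A/N$ is less than $\rho$, where $0<\rho\le1$. Then $N^{-n}\mathbf 1^\top A^{n-1}\mathbf 1\le w_n(S_\rho)$ for all $n\ge1$.*

*Proof.* **Step 1: rearrangement.** The vector $p=\sum_{j\ge0}(A/(\rho N))^j\mathbf 1$ is positive and satisfies $Ap\le\rho Np$. Relabel the nodes so that $p_1\le\dots\le p_N$, and put $b_i=\rho Np_i$. Let $I_1,\dots,I_N$ be consecutive intervals, starting at $0$, of lengths $p_1,\dots,p_N$. Define
$$B_{ij}=\frac1{p_j}\int_{I_j}\mathbf 1_{s\le b_i}\,ds.$$
Then $Bp\le\rho Np$, so the spectral radius of $B/N$ is at most $\rho$.

Let $\mathcal C$ be the set of vectors $v\ge0$ for which $v_j/p_j$ is nonincreasing in $j$. For $v\in\mathcal C$, the function $\varphi=\sum_j(v_j/p_j)\mathbf 1_{I_j}$ is nonnegative and nonincreasing on $[0,\infty)$. The function $\theta_i=\sum_jA_{ij}\mathbf 1_{I_j}$ takes values in $[0,1]$ and has integral $(Ap)_i\le b_i$. Therefore
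$$(Av)_i=\int_0^\infty\theta_i\varphi\le\int_0^{b_i}\varphi=(Bv)_i .$$
Moreover, $b^{-1}\int_0^b\varphi$ is nonincreasing in $b$, so $Bv\in\mathcal C$. Since $\mathbf 1\in\mathcal C$ and $A\ge0$, induction gives
$$A^n\mathbf 1\le AB^{n-1}\mathbf 1\le B^n\mathbf 1\qquad(n\ge1).$$
It thus suffices to prove the bound for $B$.

**Step 2: real eigenvalues.** By linearity in the columns, each minor of $B$ is an average of determinants $\det(\mathbf 1_{s_j\le b_i})$ with increasing $s_j$ and nondecreasing $b_i$. The rows of such a matrix are initial segments of ones, of nondecreasing lengths. Its determinant is $1$ if these lengths are $1,2,3,\dots$, and is $0$ otherwise. So all minors of $B$ are nonnegative.

Let $J$ be the all-ones matrix. The same argument, with $\mathbf 1_{s_j>b_i}$ and final segments, shows that all minors of $J-B$ are nonnegative. Hence the eigenvalues $\alpha_i$ of $B/N$ and $\beta_i$ of $(J-B)/N$ satisfy
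$$0\le\alpha_i\le\rho,\qquad\beta_i\ge0,\qquad\sum_i\alpha_i+\sum_i\beta_i=\operatorname{tr}(J/N)=1 .$$
By convexity, $\sum_i\alpha_i^j\le q\rho^j+\sigma^j$ for $j\ge2$, where $q=\lfloor1/\rho\rfloor$ and $\sigma=1-q\rho$.

**Step 3: the generating function.** The determinant formula for a rank-one perturbation gives
$$1+\sum_{n\ge1}\frac{\mathbf 1^\top B^{n-1}\mathbf 1}{N^n}z^n=\frac{\det(I+z(J-B)/N)}{\det(I-zB/N)}=\prod_i\frac{1+\beta_iz}{1-\alpha_iz}.$$
Since $1+\beta_iz\ll e^{\beta_iz}$,
$$\prod_i\frac{1+\beta_iz}{1-\alpha_iz}\ll\exp\Big(z+\sum_{j\ge2}\frac{z^j}j\sum_i\alpha_i^j\Big)\ll\exp\Big(\sum_{j\ge1}\frac{q\rho^j+\sigma^j}{j}z^j\Big)=Q_\rho(z).\qquad∎$$

*Proof of Theorem 4.5.* The case $n=0$ is trivial, so let $n\ge1$.

**Part 1.** We have $q\rho^j+\sigma^j\le\rho^{j-1}$, so $Q_\rho\ll R_\rho$ by (2). This is the second inequality.

The first inequality is trivial for $\rho=1$. Otherwise, fix $\rho<\rho'\le1$, and let $W_N$ be the average of $W$ over the $N\times N$ grid. Then $W_N\to W$ in $L^2$, and hence in operator norm. The spectral radius is upper semicontinuous, so Lemma C.1 gives $w_n(W_N)\le w_n(S_{\rho'})$ for large $N$. On directed graphons, $w_n$ is continuous in $L^1$. Let $N\to\infty$, and then let $\rho'\downarrow\rho$, so that $S_{\rho'}\to S_\rho$ in $L^1$.

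**Part 2.** By continuity in $\rho$, we may assume $\rho>0$. Let $u_1,\dots,u_n$ be as in Definition 4.4, and put $z=n/(1+n\rho)$. The concatenation $h=(zu_1,z^2u_2,\dots,z^nu_n)$ satisfies $|h|^2\le z^2(1+|Wh|^2)$. Theorem 4.3 gives $z^n\|u_n\|_1\le R_\rho(z)$. With $m=1/\rho\ge1$, it follows that
$$\frac{w_n(W)}{c_n(\rho)}\le\frac{n!}{n^n}\cdot\frac{(m+n)^{m+n}}{m^m\prod_{j=0}^{n-1}(m+j)}=\frac{n!}{n^n}\prod_{j=0}^{n-1}\Big(1+\frac1{m+j}\Big)^{m+j+1}.$$
The function $s\mapsto(1+1/s)^{s+1}$ is decreasing. The right side is therefore largest at $m=1$, where it equals $(n+1)^{n+1}/n^n\le e(n+1)$.

Finally, $m\le q+1$, so
$$c_n(\rho)\le\rho^n\binom{q+n}{n}\le(n+1)\rho^n\binom{q+n-1}{n}\le(n+1)w_n(S_\rho).\qquad∎$$

## Appendix D. Continuity and the Sampling Lemma

The lower bounds in both theorems come from one example.

**Lemma D.1.** *For $0<\alpha<1$, let $V_\alpha(x,y)=1$ if $y\le x$ or $x\le\alpha$, and $V_\alpha(x,y)=0$ otherwise. Then $\|V_\alpha-S_0\|_\square\le\alpha$ and $\varrho(V_\alpha)\ge(1-\alpha)/\ln(1/\alpha)$.*

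*Proof.* The two graphons agree for $x>\alpha$, which gives the first claim. Put $\lambda=(1-\alpha)/\ln(1/\alpha)\le1$. Let $h=1/\alpha$ on $[0,\alpha]$, and $h(x)=\lambda^{-1}e^{(x-\alpha)/\lambda}$ for $x>\alpha$. For $x>\alpha$ we have $V_\alpha h(x)=\lambda h(x)$. For $x\le\alpha$ we have $V_\alpha h(x)=e^{(1-\alpha)/\lambda}=1/\alpha\ge\lambda h(x)$. ∎

*Proof of Theorem 4.6.* Let $\lambda'>\rho$ be admissible for $V$, with a witness normalized by $\|h\|_\infty=1$. Then
$$|h|\le\frac1{\lambda'}|(V-W)h|+\frac1{\lambda'}|Wh|.$$
By (5), Theorem 4.3, and (1),
$$\lambda'\le\|h\|_1\le\frac8{\lambda'}R_\rho(1/\lambda')\|V-W\|_\square.$$
Let $\lambda'\uparrow\lambda$, and take the infimum over relabelings of $V$, which preserve $\varrho$. Together with (2), this proves the first assertion.

If $\delta_\square(W,V)\le\delta$ and $\epsilon=\lambda-\rho$, we obtain $\epsilon^2e^{-1/\epsilon}\le8\delta$. Hence $\epsilon\le(1+o(1))/\ln(1/\delta)$. Lemma D.1 with $\alpha=\delta$ gives the matching lower bound, since $\varrho(S_0)=0$. ∎

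For the sampling lemma, we regularize the graphon. For $W\in\mathcal D_0$ and $0<\delta\le1$, let $\varrho_\delta(W)\in[\delta,1+\delta]$ be the spectral radius of the operator with kernel $W(x,y)+\delta$.

**Lemma D.2.** *For $W\in\mathcal D_0$ and $0<\delta,\epsilon\le1$,*
$$0\le\varrho_\delta(W)-\varrho(W)\le\frac1{\ln(1+1/\delta)},$$
$$\mathbb P\Big(\big|\varrho_\delta(\mathbb G_k(W))-\varrho_\delta(W)\big|>\epsilon+\frac1k\Big)\le2k\,e^{-k\delta\epsilon^2/19}.$$

*Proof.* Put $\lambda=\varrho_\delta(W)$. Monotonicity of the spectral radius gives $\lambda\ge\varrho(W)$. By Jentzsch's theorem, the spectral radius of a bounded strictly positive kernel is an eigenvalue with a positive eigenfunction $h$. Normalize it by $\int h=\lambda/\delta$. Then
$$h=1+\lambda^{-1}Wh,\qquad 1\le h\le1+1/\delta.$$
If $\lambda>\varrho(W)$, apply part 1 of Theorem 4.3 to $h/\lambda$ with $z=1/\lambda$. With (2), this gives $\ln(1+1/\delta)\le1/(\lambda-\varrho(W))$, which is the first claim.

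Write $h_i=h(x_i)$ and $Z_{ij}=(e_{ij}+\delta)/k$. Given $x_i$, the variables $Y_j=(e_{ij}+\delta)h_j$, $j\ne i$, are independent. They lie in $[0,4/\delta]$, have mean $\lambda h_i$, and have variance at most $8h_i/\delta$. Since $h_i\ge1$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{j\ne i}(Y_j-\lambda h_i)\Big|>k\epsilon h_i\Big)\le2e^{-k\delta\epsilon^2/19}.$$
Outside the union of these events, $|(Zh)_i/h_i-\lambda|\le\epsilon+1/k$ for every $i$. The spectral radius of the positive matrix $Z$ lies between the smallest and the largest of the ratios $(Zh)_i/h_i$. ∎

*Proof of Theorem 4.7.* **Upper bounds.** For large $k$, take
$$\epsilon=(\ln k)^{-2},\qquad\delta=\frac{(\ln k)^6}{k},\qquad\eta=\frac1{\ln(1+1/\delta)}=\frac{1+o(1)}{\ln k}.$$
Write $G=\mathbb G_k(W)$. By Lemma D.2, $\mathbb E|\varrho_\delta(G)-\varrho_\delta(W)|=o(1/\ln k)$, uniformly in $W$. Both $\varrho_\delta(W)-\varrho(W)$ and $\varrho_\delta(G)-\varrho(G)$ lie in $[0,\eta]$. Hence $\varrho(G)$ has expected error at most $\eta+o(1/\ln k)$. The estimator $\varrho_\delta(G)-\eta/2$ has expected error at most $\eta/2+o(1/\ln k)$.

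**Lower bounds.** Take $\alpha=1/(k\ln k)$, and sample $S_0$ and $V_\alpha$ at the same positions. With probability at least $1-1/\ln k$, no position lies in $[0,\alpha]$. The two samples are then the same acyclic graph, which has $\varrho=0$. On the other hand, $\varrho(V_\alpha)\ge(1-o(1))/\ln k$ by Lemma D.1. This proves the first lower bound. On the same event, the errors of any estimator at $S_0$ and at $V_\alpha$ sum to at least $\varrho(V_\alpha)$. This proves the second. ∎

**Remark D.3.** If $W$ is a symmetric graphon, then $\varrho_\delta(W)-\varrho(W)\le\delta$, by the triangle inequality for the operator norm. Taking $\delta=\epsilon=k^{-1/4}$ in Lemma D.2 then gives an estimator with error $O(k^{-1/4})$.

## Appendix E. Lipschitz Continuity and Generalization of Deep MPNNs

A *contraction field* is a matrix-valued function $C$ with $\|C(x)\|_{\rm op}\le1$, acting by pointwise multiplication. If $|u|\le|v|$, then $u=Cv$ for the contraction field $C=uv^\top/|v|^2$, taken to be $0$ where $v=0$.

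*Proof of Theorem 5.1.* **Part 1.** Let $h_t,h_t'$ be the features on $(W,f)$ and $(V,g)$, and put $\Delta_t=h_t-h_t'$. Since $\xi_t$ is $1$-Lipschitz, $\xi_t(h_{t-1})-\xi_t(h'_{t-1})=C_t\Delta_{t-1}$ for a contraction field $C_t$. Hence
$$|\Delta_t|\le\Big(|f-g|+L\big|(W-V)\xi_t(h'_{t-1})\big|\Big)+a|\Delta_{t-1}|+L|WC_t\Delta_{t-1}| .$$
By (1), the term in parentheses has integral at most $\beta:=\|f-g\|_1+8L\|W-V\|_\square$. Split $\Delta_t$ pointwise in proportion to the three terms on the right. This gives
$$\Delta_t=b_t+(aA_t+LB_tWC_t)\Delta_{t-1},\qquad\|b_t\|_1\le\beta,\qquad\Delta_0=0, \tag{6}$$
where $A_t,B_t$ are contraction fields.

In $\Delta_T$, the function $b_{T-t}$ is multiplied by $t$ of the operators in (6). Expanding their product gives, for each $n$, exactly $\binom tn$ terms of the form
$$a^{t-n}L^n\,D_nWD_{n-1}W\cdots D_1WD_0\,b_{T-t},$$
with contraction fields $D_j$. For $n\ge1$, put $u_1=D_1WD_0b_{T-t}$ and $u_{j+1}=D_{j+1}Wu_j$. Then $|u_1|\le\beta$ and $|u_{j+1}|\le|Wu_j|$. By Definition 4.4, the term has $L^1$ norm at most $a^{t-n}L^nw_n(W)\beta$. This also holds for $n=0$. Summing over all terms proves (3).

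The readout is $1$-Lipschitz and is invariant under relabeling. So (4) follows from (3) and (1), by taking the infimum over relabelings of $(V,g)$.

**Part 2.** Apply Theorem 4.5 to each term of $\Gamma_T(W)$, noting that $n+1\le T$.

**Part 3.** Since $\sum_{t\ge n}\binom tna^{t-n}=(1-a)^{-n-1}$,
$$\sup_T\Gamma_T(W)=\frac1{1-a}\sum_{n\ge0}w_n(W)\ell^n .$$
For $S_\rho$ the sum is $Q_\rho(\ell)$. In general, by Theorem 4.5, it is at most
$$e\sum_{n\ge0}(n+1)c_n(\rho)\ell^n=e\big(R_\rho(\ell)+\ell R_\rho'(\ell)\big)=e\Big(1+\frac\ell{1-\ell\rho}\Big)R_\rho(\ell).$$

**Part 4.** Let $W=S_\rho$ and $I=[0,\rho]$. Use scalar features, with $\mu_t(u,v,m)=u+av+Lm$ and with $\xi_t(v)$ equal to $v+\frac12$ truncated to $[-1,1]$. For $f=-\frac L2W1$, all features vanish.

Take $g=f+\epsilon\mathbf 1_I$. For small $\epsilon>0$ the truncation is inactive, and
$$\Theta_T(W,g)=\epsilon\sum_{t<T}(a+LW)^t\mathbf 1_I.$$
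Since $W\mathbf 1_I$ is the constant $\rho$, we have $\int W^n\mathbf 1_I=\rho\,w_n(W)$ for all $n\ge0$. Thus $\|\Theta_T(W,g)\|_1=\epsilon\rho\,\Gamma_T(W)$, which is equality in (3).

Next take $V=W-\epsilon\mathbf 1_{I\times I}$, so that $\|W-V\|_\square=\epsilon\rho^2$. For small $\epsilon$,
$$\Theta_T(V,f)=-\frac{L\epsilon\rho}2\sum_{t<T}(a+LV)^t\mathbf 1_I.$$
Its $L^1$ norm, divided by $\|W-V\|_\square$, tends to $\frac L2\Gamma_T(W)$ as $\epsilon\to0$. ∎

*Proof of Remark 5.2.* If all layers are equal, the differences $h_{t+1}-h_t$ satisfy the recursion in (6) with no forcing term. Hence
$$\sum_{t<T}\|h_{t+1}-h_t\|_1\le\Gamma_T(W)\|h_1\|_1 ,$$
which is bounded in $T$. The layer is continuous in $L^1$, so the limit is a fixed point.

With two aggregations and $W\ge0$, we have $|\Delta_t|\le b_t+(a+L_1W+L_2W^\top)|\Delta_{t-1}|$ for some $b_t\ge0$ with $\|b_t\|_1\le\beta$. Iterating this scalar inequality gives the claim. ∎

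*Proof of Theorem 5.3.* For scalar outputs, binary labels, and our loss, [14, Theorem 5.2] gives the stated inequality simultaneously for all functions $\mathcal{KL}^d_r\to[-1,1]$ that are $M$-Lipschitz in the cut distance, where $M\ge1$.

By Theorem 5.1, each $\Theta\in\mathcal H(a,L)$ is $M$-Lipschitz on the set $\{\varrho(W)\le\rho\}$, which is closed by Theorem 4.6. Extend this restriction to the whole space by McShane's theorem, and truncate it to $[-1,1]$. The extension is $M$-Lipschitz. It has the same statistical and empirical risks as $\Theta$, since the data lie in that set. ∎

## Appendix F. Stability of Deep MPNNs to Sub-Sampling

*Proof of Theorem 5.4.* Write $R=R_\rho(\ell)$ and $G=(e_{ij}/k)_{i,j}$. Let $h_t$ be the features on $(W,f)$, and let $\hat h_t$ be those on the sample. Define
$$\Delta_t(i)=|\hat h_t(i)-h_t(x_i)|,\qquad \zeta_t(i)=\Big|\frac1k\sum_{j\ne i}e_{ij}\xi_t(h_{t-1}(x_j))-\big(W\xi_t(h_{t-1})\big)(x_i)\Big|.$$
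Then
$$\Delta_t\le(a+LG)\Delta_{t-1}+L\zeta_t. \tag{7}$$
Messages have norm at most $1$, so also $\Delta_t\le a\Delta_{t-1}+2L$. Hence $\Delta_t\le2\ell$ for all $t$.

**A weight that contracts on the sample.** Let $u=\sum_{n\ge0}(\ell W)^n1$. Since $W^n1\le w_n(W)$, Theorem 4.5 gives $1\le u\le R$. Moreover, $\ell Wu=u-1$. Put $\hat u_i=u(x_i)$. By Hoeffding's inequality given $x_i$, and a union bound, with probability at least $1-1/k$ we have
$$(G\hat u)_i\le(Wu)(x_i)+R\tau\qquad\text{for all }i.$$
Since $\ell R\tau\le1/2$, on this event
$$(a+LG)\hat u\le\hat u-\frac{1-a}2\le\theta\hat u,\qquad\theta:=1-\frac{1-a}{2R}. \tag{8}$$

**Sampling errors in the last layers.** Given $x_i$, the $k-1$ summands in $\zeta_t(i)$ are independent, have norm at most $1$, and have the subtracted vector as their mean. Thus the conditional second moment of $\zeta_t(i)$ is at most $1/k\le\tau^2$. Changing one summand changes $\zeta_t(i)$ by at most $2/k$. McDiarmid's inequality gives
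$$\mathbb P\big(\zeta_t(i)>(1+\sqrt6)\tau\big)\le e^{-3k\tau^2}=\Big(\frac{1-a}k\Big)^3.$$
Let $K=\lceil k/(1-a)\rceil$ and $t_0=\max\{0,T-K\}$. With probability at least $1-2/k$, we have $\zeta_t(i)\le\frac72\tau$ for all $i$ and all $t_0<t\le T$.

**Conclusion.** On the intersection of the two events, (7) and (8) give, by induction,
$$\Delta_t\le\Big(7\ell\tau+\theta^{t-t_0}\max_i\Delta_{t_0}(i)\Big)\hat u\qquad(t_0\le t\le T).$$
If $t_0=0$, the second term vanishes. Otherwise, at $t=T$ it is at most $2\ell\theta^K$. Since $R\le1/(2\tau)\le\sqrt k/2$,
$$\theta^K\le e^{-k/(2R)}\le e^{-\sqrt k}\le\tau/2.$$
Therefore $\Delta_T\le8\ell R\tau$. ∎

## Appendix G. Necessity of the Threshold

*Proof of Theorem 5.5.* By the hypothesis and Proposition 4.2, $1/\ell$ is admissible for $W$. In particular, $\gamma\le1/2$. Let $h:[0,1]\to\mathbb R^n$ be a witness with $\|h\|_\infty=1$, where $n=1$ if $W$ is symmetric or nonnegative. Define
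$$D=\frac{h\,(Wh)^\top}{\ell\,|Wh|^2},$$
with $D=0$ where $Wh=0$. Then $|D|\le1$ and
$$(a+LDW)h=h. \tag{9}$$
For a function $s:[0,1]\to[0,1]$, consider the signal $f_s=(D,h,s)$, of dimension $d=n^2+n+1$. The signal $f_0$ corresponds to $s=0$.

**The networks.** Let $\pi_c$ be the projection onto the Euclidean ball of radius $c$. Given a $\frac12$-Lipschitz function $\chi:\mathbb R\to[0,\frac{1-a}2]$, use in each layer
$$\xi=\pi_1,\qquad\mu\big((D,b,s),v,m\big)=\chi(s)\pi_1(b)+av+L\,\pi_1(D)\,\pi_\gamma(m).$$
Since $L\gamma=\frac{1-a}2$, the update is $\frac12$-Lipschitz in each of $D,b,s$. It is therefore $1$-Lipschitz in the signal, and it has gains $(a,L)$. In the last layer, replace $\mu$ by $|\mu|$. Let the readout be truncation to $[0,\gamma]$. At any depth, this network outputs $0$ on every input with $\chi(s)\equiv0$.

Consider the linear recursion
$$v_0=0,\qquad v_t=\chi(s)h+(a+LDW)v_{t-1}. \tag{10}$$
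Suppose that $\|v_t\|_1$ is unbounded, and let $T$ be the first index with $\|v_T\|_1>\gamma$. For $t<T$ we have $|Wv_t|\le\gamma$, and by induction
$$\|v_t\|_\infty\le\frac{1-a}2+a+L\gamma=1.$$
So all projections are inactive, and the depth-$T$ network outputs exactly $\gamma$ on $(W,f_s)$.

By (9), if $\chi(s)$ is a constant $c>0$, then $v_t=tch$, which is unbounded.

**Parts 1 and 2.** Choose $\chi$ with $\chi(0)=0$ and $\chi(1)>0$. Divide $[0,1]$ into $K$ equal intervals $I$. The solutions of (10) for $s=\mathbf 1_I$ sum to $t\chi(1)h$, so one of them is unbounded. For this $I$, some network outputs $\gamma$ on $(W,f_{\mathbf 1_I})$ and $0$ on $(W,f_0)$. Taking $K\ge1/\epsilon$ proves part 1.

A $k$-node sample misses $I$ with probability at least $1-k/K$, and its output is then $0$. Taking $K=2k$ proves part 2.

**Part 3.** Let $s$ be a constant function whose value is uniform in $[0,1]$, and let every label be $0$. Given training values $s_1,\dots,s_N$, put
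$$c=\min\Big\{\frac{1-a}2,\frac1{8N}\Big\},\qquad\chi(s)=\min\Big\{c,\ \frac12\min_i|s-s_i|\Big\}.$$
Choose the depth that corresponds to $\chi(s)\equiv c$. The network outputs $0$ on the training set. It outputs $\gamma$ whenever $\chi(s)=c$, which has probability at least $1-4cN\ge1/2$. ∎

## Appendix H. Notations

$\mathcal D_0$, $\mathcal{KL}^d_r$: directed graphons and kernel-signals (Section 2).

$\mathbb G_k(W)$: the sampled simple directed graph (Section 2).

$\mathcal H(a,L)$, $\ell=L/(1-a)$: MPNNs with gains $(a,L)$, and their effective gain (Definition 3.1).

$\varrho(W)$, $\varrho_\delta(W)$: the propagation radius and its regularization (Definition 4.1, Appendix D).

$R_\rho$, $c_n(\rho)$: the function $(1-\rho z)^{-1/\rho}$ and its coefficients (Section 4.2).

$w_n(W)$: the walk density (Definition 4.4).

$S_\rho$, $Q_\rho$: the staircase graphon and its walk generating function (Section 4.3).

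$\Gamma_T(W)$, $\Gamma^*$: the Lipschitz constant at depth $T$ and its depth-independent bound (Section 5.1).
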